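\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ab}{\bar\alpha}

\begin{document}
\title{On the maximal posterior odds against the best approximation under misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{SUMMARY}\end{center}

In a correct model, the probability that the posterior odds against the truth ever grow by a factor $x$ is at most $1/x$. We ask what replaces this bound when the truth is replaced by its best approximation in a wrong model. For exponential family regression with a Gaussian process prior, we show that the probability is $x^{-\kappa+o(1)}$ and find $\kappa$ exactly. It depends on the smoothness of the prior, and can be smaller than the exponent that is valid for every single alternative. Beyond an explicit level of overdispersion the odds diverge, although the regression function is correctly specified. The proofs rest on a Laplace approximation that holds for all data sets and for arbitrarily small H\"older smoothness of the prior.

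\vspace{0.1in}
\noindent\textit{Some key words}: $\alpha$-covering; Bayes factor; Gaussian process; Overdispersion; Ville's inequality.

\section{INTRODUCTION}

A Bayesian who works with a wrong model may still hope that the data will not produce strong evidence against its best member. Let $X_1,X_2,\ldots$ be independent with law $P_0$, let $\Pi$ be a prior on a model $\mathcal P$, and let $P^*\in\mathcal P$ be closest to $P_0$ in Kullback--Leibler divergence. Write
\[
R_n(p)=\prod_{i=1}^n\frac{p(X_i)}{p^*(X_i)},\qquad L_n(A)=\int_AR_n\,d\Pi,\qquad I_n=L_n(\mathcal P).
\]
Then $I_n$ is the Bayes factor of $\Pi$ against $P^*$, that is, the posterior odds when the two have equal prior weight. If $P_0=P^*$, Ville's inequality gives
\begin{equation}\label{ville}
P_0(\sup_nI_n\ge x)\le 1/x,
\end{equation}
which is the basis of the confidence sequences of Robbins (1970). In that case also $I_n\to0$, unless $\Pi$ has an atom at $P^*$ (Dass \& Lee, 2004). Ghosal et al.\ (2008) treat composite null hypotheses.

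If the model is wrong but convex, then $E_0(p/p^*)\le1$ for all $P\in\mathcal P$ (Kleijn \& van der Vaart, 2006), and (\ref{ville}) survives. For other models Lian (2007), building on Walker (2004), used the fact that $L_n(A)^\alpha$ is a supermartingale when $A$ is convex and $E_0(p/p^*)^\alpha\le1$ on $A$. Related arguments appear in De Blasi \& Walker (2013) and Ramamoorthi et al.\ (2015). In these papers $\alpha\in(0,1)$ is a device for proving that the posterior converges. But if such sets $A_j$ cover the model, the supermartingale $\sum_jL_n(A_j)^\alpha$ dominates $I_n^\alpha$, so that
\begin{equation}\label{cover}
P_0(\sup_nI_n\ge x)\le x^{-\alpha}\sum_j\Pi(A_j)^\alpha .
\end{equation}
Thus $\alpha$ also bounds a tail index. What is the true tail index of $\sup_nI_n$?

The natural guess is
\[
\ab=\sup\{\alpha\ge0:E_0(p/p^*)^\alpha\le1\mbox{ for all }P\in\mathcal P\}.
\]
This is the critical exponent in the central condition of Gr\"unwald \& Mehta (2020), studied for generalized linear models by de Heide et al.\ (2020). With a single alternative, $\log I_n$ is a random walk and the guess is the Cram\'er--Lundberg theorem. Royall \& Tsou (2003) study misleading evidence in wrong parametric models. For wrong nonparametric models, the general results we know either identify the limit of $n^{-1}\log I_n$, which is zero here (Shalizi, 2009), or bound $\log I_n$ up to constant factors (Kleijn \& van der Vaart, 2006). They do not determine its sign. Gr\"unwald \& van Ommen (2017) show by simulation that $I_n$ can become very large, and call this hypercompression.

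We answer the question for regression models with Gaussian process priors, where the guess turns out to be false in general. For example, fit a normal regression on $[0,1]^d$ with unit variance and a Mat\'ern prior of smoothness $\beta$. Let the true regression function be smooth and the errors be $N(0,\phi)$ with $\phi>1$, so that $\ab=1/\phi$. If $\phi<1+2\beta/d$, the tail index is the root $\kappa\in(0,\ab)$ of
\[
1-\kappa=(1-\phi\kappa)^{d/(2\beta+d)}.
\]
If $\phi>1+2\beta/d$, then $I_n\to\infty$ almost surely. Our theorems also cover binomial and Poisson likelihoods, non-normal errors and nonconstant dispersion.

Section 2 describes the model and proves the Laplace approximation. Section 3 determines the tail index and the growth of $I_n$. Examples and limitations are discussed in \S 4.

\section{PRELIMINARIES}

Let $X_i=(Z_i,Y_i)$, where $Z_i$ has a continuous positive density $q$ on $[0,1]^d$. The model consists of the natural exponential family regressions
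\[
p_\theta(z,y)=q(z)\exp\{\theta(z)y-B(\theta(z))\},\qquad\theta\in C([0,1]^d).
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$ or on the data. We assume the following throughout.

\medskip
1) $B$ is finite on $\mathbb R$, $B''>0$, $|B'''|\le CB''$ and $B''\le C(1+|B'|)$.

2) $\Pi$ is the law of a centred Gaussian process with H\"older continuous covariance $k_0$, and its support is $C([0,1]^d)$.

3) $E_0(Y|Z=z)=B'(\theta^*(z))$ for some $\theta^*$ in the reproducing kernel Hilbert space of $k_0$, and $\sup_zE_0(|Y|^r|Z=z)<\infty$ for every $r$. With $v=B''(\theta^*)$, the dispersion $\phi(z)=\mathrm{var}_0(Y|Z=z)/v(z)$ is continuous and positive.

4) For continuous $g>0$, let $\lambda_j(g)$ be the eigenvalues of the kernel $k_0$ on $L^2(gvq\,dz)$. Put $\Delta_n(g)=\sum_j\log\{1+n\lambda_j(g)\}$ and $\Delta_n=\Delta_n(1)$. There are $\gamma\in[0,1)$ and a probability measure $\nu$ such that $\Delta_n(g)/\Delta_n\to\int g^\gamma d\nu$ for every such $g$.
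\medskip

Condition 1) holds for the normal, binomial and Poisson families. Condition 3) gives $p^*=p_{\theta^*}$. For the Mat\'ern kernel, whose spectral density is asymptotic to $c|\omega|^{-2\beta-d}$, the theorem of Widom (1963) states that the number of $\lambda_j(g)$ exceeding $s$ is asymptotic to $c's^{-\gamma}\int(gvq)^\gamma dz$ as $s\to0$, where $\gamma=d/(2\beta+d)$. Hence 4) holds with this $\gamma$, with $\Delta_n\sim cn^\gamma$ and $d\nu\propto(vq)^\gamma dz$. For any kernel with slowly varying $\Delta_n$, 4) holds with $\gamma=0$.

We standardize by setting $h=v^{1/2}(\theta-\theta^*)$ and
\[
\xi_i=\frac{Y_i-B'(\theta^*(Z_i))}{v(Z_i)^{1/2}},\qquad
b_z(t)=B(\theta^*+tv^{-1/2})-B(\theta^*)-tv^{-1/2}B'(\theta^*),
\]
where $\theta^*$ and $v$ are evaluated at $z$. Writing $b_i=b_{Z_i}$, we have
\[
\log R_n(p_\theta)=\ell_n(h)=\sum_{i=1}^n\{\xi_ih(Z_i)-b_i(h(Z_i))\}.
\]
Under the prior $h=\mu^*+W$, where $W$ is a centred Gaussian process with the H\"older continuous covariance $k(z,z')=\{v(z)v(z')\}^{1/2}k_0(z,z')$. The mean $\mu^*=-v^{1/2}\theta^*$ lies in the reproducing kernel Hilbert space $H$ of $k$. We write $\|\cdot\|$ for the norm of $H$, $k_z=k(z,\cdot)$, $k_i=k_{Z_i}$, $W_i=W(Z_i)$, and $E_W$ for expectation over $W$.

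We have $b_z(0)=b_z'(0)=0$ and $b_z''(0)=1$. Put $u_z(t)=tb_z'(t)-b_z(t)$. For every $\epsilon>0$, uniformly in $z$, $t$ and $s$,
\begin{equation}\label{b}
\Big|\log\frac{b_z''(t+s)}{b_z''(t)}\Big|\le C|s|,\quad u_z(t)\ge c\min(t^2,1),\quad b_z''(t)\le\epsilon u_z(t)+C_\epsilon .
\end{equation}
The first bound follows from 1), and the second from $u_z'(t)=tb_z''(t)$. The third follows from 1) and the convexity inequality $r|b_z'(t)|\le u_z(t)+\max b_z(\pm r)$, with $r$ large.

Let $\chi_z(t)=\log E_0(e^{t\xi_1}|Z_1=z)\ge0$. If $0<\alpha<\ab$, then for almost every $z$
\begin{equation}\label{central}
\chi_z(\alpha t)\le\alpha b_z(t)\quad\mbox{for all }t .
\end{equation}
Indeed, Fatou's lemma extends $E_0(p_\theta/p^*)^\alpha\le1$ from continuous $h$ to $h=t1_E$ for every Borel set $E$. This gives (\ref{central}) for rational $t$, and Fatou's lemma extends it to all $t$. Letting $t\to0$ shows that $\ab\max\phi\le1$.

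For a positive trace class operator $S$ on $H$, let $D(S)=\log\det(I+S)$. This function is increasing and concave, and
\[
D(S+f\otimes f)-D(S)=\log\{1+\langle f,(I+S)^{-1}f\rangle\}.
\]
The set of all $k_z$ is compact in $H$. So for each $\eta>0$ there is an orthogonal projection $\pi$, of finite codimension $m$, such that
\begin{equation}\label{proj}
\sup_z\|\pi k_z\|^2\le\eta,\qquad 0\le D(S)-D(\pi S\pi)\le m\log(1+\tr S).
\end{equation}
The second statement follows from the interlacing of eigenvalues.

The first lemma shows that random determinants are nearly constant. Its two bounds on the mean adapt arguments of Seeger et al.\ (2008) and Opper \& Vivarelli (1999).

\begin{lemma}\label{det}
Let $(Z_i,G_i)$, $i\le n$, be independent elements of $[0,1]^d\times[0,M]$ with arbitrary laws, and let $S=\sum_iG_ik_i\otimes k_i$. For every real $\lambda$ and $\epsilon>0$,
\[
|\log Ee^{\lambda D(S)}-\lambda D(ES)|\le\epsilon D(ES)+C\log2n,
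\]
where $C$ depends only on $k,M,\lambda,\epsilon$.
\end{lemma}
\textit{Proof}. By (\ref{proj}), at a cost of $C\log2n$ we may replace each $k_i$ by $\pi k_i$. We may therefore assume that $G_i\|k_i\|^2\le\delta$, for a fixed $\delta$ as small as we please. Let $S_i$ be the sum of the first $i$ terms of $S$. Then
\[
f:=D(S)=\sum_i\log\{1+G_i\langle k_i,(I+S_{i-1})^{-1}k_i\rangle\}.
\]
Let $f_i$ be the value of $f$ when $G_i$ is set to zero. Inversion reverses the order of positive operators, so $f-f_i$ is at most the $i$th term of this sum. Hence $0\le f-f_i\le\delta$ and $\sum_i(f-f_i)\le f$. For a nonnegative function of independent variables with these two properties, Theorem 6.12 of Boucheron et al.\ (2013) gives, for all real $\lambda$,
\[
0\le\log Ee^{\lambda(f-Ef)}\le\delta^{-1}(e^{\lambda\delta}-1-\lambda\delta)Ef.
\]
The right side is at most $\lambda^2\delta Ef$ when $|\lambda|\delta\le1$.

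By concavity, $Ef\le D(ES)$. For the other direction let $T_i=E(G_ik_i\otimes k_i)$. Use $\log(1+x)\ge x/(1+\delta)$ on $[0,\delta]$, then the operator convexity of inversion, and then the concavity of $D$. This gives
\[
(1+\delta)Ef\ge\sum_i\tr\{T_iE(I+S_{i-1})^{-1}\}\ge\sum_i\tr\{T_i(I+ES_{i-1})^{-1}\}\ge D(ES).
\]
Taking $\delta$ small completes the proof. $\Box$

\medskip
For the actual design and continuous $g>0$, put $D_n(g)=D\{\sum_ig(Z_i)k_i\otimes k_i\}$ and $D_n=D_n(1)$. In this case $D(ES)=\Delta_n(g)$. The eigenvalues $\lambda_j(1)$ are summable, and by 2) infinitely many are positive. Hence $\Delta_n=o(n)$ and $\log n=o(\Delta_n)$. Lemma \ref{det} and 4) now give, for all real $\lambda,\lambda'$,
\begin{equation}\label{design}
\log E_0e^{\lambda D_n+\lambda'D_n(g)}=\Delta_n\Big\{\lambda+\lambda'\int g^\gamma d\nu+o(1)\Big\}.
\end{equation}
Here the upper bound uses the Cauchy--Schwarz inequality, and the lower bound follows from the upper bound and $Ee^U\ge1/Ee^{-U}$.

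The next lemma compares a Gaussian integral with its quadratic approximation, allowing a set $J$ of exceptional terms. The design points are arbitrary and fixed.

\begin{lemma}\label{gauss}
Let $\Lambda\ge1$, $0<\epsilon<1/3$ and $\eta>0$. Let $1/\Lambda\le g_i\le1$ and $S=\sum_ig_ik_i\otimes k_i$. Suppose that, for all real $w$, the functions $V_i$ satisfy
\begin{align*}
&|V_i(w)-g_iw^2/2|\le\epsilon g_iw^2/2+\Lambda|w|^3e^{\Lambda|w|},\quad V_i(w)\ge\min(w^2,1)/\Lambda&&(i\notin J),\\
&0\le V_i(w)\le m_iw^2e^{\Lambda|w|},\quad m_i\ge1&&(i\in J).
\end{align*}
Then $\mathcal E=-2\log E_W\exp\{-\sum_iV_i(W_i)\}$ satisfies
\[
|\mathcal E-D(S)|\le3\epsilon D(S)+\eta\sum_{i\in J}m_i+C\Big(\max_{i\in J}m_i+\log2n\Big),
\]
where $C$ depends only on $k,\Lambda,\epsilon,\eta$, and an empty maximum is zero.
\end{lemma}
\textit{Proof}. For the upper bound, tilt the law of $W$ by $\exp(-\sum_ig_iW_i^2/2)$, which has mean $e^{-D(S)/2}$. Under the tilted law, $W_i$ is centred normal with variance
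\[
\sigma_i^2=\langle k_i,(I+S)^{-1}k_i\rangle=\sup_{h\ne0}\frac{h(Z_i)^2}{\|h\|^2+\sum_jg_jh(Z_j)^2}\le\sup_zk(z,z),
\]
and $\sum_ig_i\sigma_i^2=\tr\{S(I+S)^{-1}\}\le D(S)$. Jensen's inequality under this law gives
\[
\mathcal E\le(1+\epsilon)D(S)+C_1\sum_i\sigma_i^3+C_1\sum_{i\in J}m_i\sigma_i^2,
\]
with $C_1$ depending only on $k$ and $\Lambda$.

Partition the cube into finitely many cells, within each of which $\|k_z-k_{z'}\|^2\le\tau$. If $Z_i$ and $Z_j$ share a cell, then $h(Z_i)^2\le2\tau\|h\|^2+2h(Z_j)^2$. Averaging over the $N_i$ design points in the cell of $Z_i$ gives
\begin{equation}\label{lev}
\sigma_i^2\le2\max(\tau,\Lambda/N_i).
\end{equation}
So the number of $i$ with $\sigma_i^2>2\tau$ is bounded, whatever the design. It follows that
\[
\sum_i\sigma_i^3\le(2\tau)^{1/2}\Lambda D(S)+C_\tau,\qquad
\sum_{i\in J}m_i\sigma_i^2\le2\tau\sum_{i\in J}m_i+C_\tau\max_{i\in J}m_i.
\]
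A small $\tau$ yields the upper bound.

For the lower bound, choose $\delta\in(0,1]$, depending on $\Lambda$ and $\epsilon$, such that $V_i(w)\ge(1-2\epsilon)g_iw^2/2$ for $|w|\le\delta$ and $i\notin J$. Put $\rho=1-e^{-\delta^2/\Lambda}$. Take independent variables $G_i$ as follows. For $i\notin J$, $G_i$ equals $(1-2\epsilon)g_i/\rho$ with probability $\rho$ and is zero otherwise. For $i\in J$, $G_i=0$. If $i\notin J$, then for all $w$
\[
Ee^{-G_iw^2/2}\ge\max\{1-\rho,\ e^{-(1-2\epsilon)g_iw^2/2}\}\ge e^{-V_i(w)},
\]
and the inequality between the outer terms is trivial for $i\in J$. Integrating over $W$, we get $e^{-\mathcal E/2}\le E\exp\{-D(\sum_iG_ik_i\otimes k_i)/2\}$. Lemma \ref{det} and the concavity of $D$ now give
\[
\mathcal E\ge(1-\epsilon)(1-2\epsilon)D\Big(\sum_{i\notin J}g_ik_i\otimes k_i\Big)-C\log2n.
\]
With $\pi$ as in (\ref{proj}), deleting one term of $S$ lowers $D(\pi S\pi)$ by at most $\eta$. Hence the last log-determinant is at least $D(S)-\eta|J|-C\log2n$. $\Box$

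\medskip
For $\alpha>0$ and $\mu\in H$ define
\[
\Gamma_n(\alpha,\mu)=E_W\exp\{\alpha\ell_n(\mu+\alpha^{-1/2}W)\},\qquad
F_n=\max_{h\in H}\{\ell_n(h)-\|h\|^2/2\}\ge0.
\]
Thus $I_n=\Gamma_n(1,\mu^*)$. Dividing a Gaussian covariance by $\alpha$ corresponds to raising the density to the power $\alpha$. So $\Gamma_n$ takes a power of both likelihood and prior, as the sum $\sum_jL_n(A_j)^\alpha$ does. The following Laplace approximation lets us pass between different values of $\alpha$.

\begin{lemma}\label{laplace}
For $\alpha>0$, $\mu\in H$ and $\epsilon>0$ there is $C$ such that, for every $n$ and every data set,
\[
|\log\Gamma_n(\alpha,\mu)-\alpha F_n+D_n/2|\le\epsilon(F_n+D_n)+C\log2n.
\]
\end{lemma}
\textit{Proof}. We may take $\epsilon<1/3$. Let $\hat h$ maximize the strongly concave function $\ell_n(h)-\|h\|^2/2+\langle h,\mu\rangle$, let $\tilde F$ be the maximum, and put $t_i=\hat h(Z_i)$. The first order condition is $\hat h-\mu=\sum_i\{\xi_i-b_i'(t_i)\}k_i$. Taking its inner product with $\hat h$ shows that
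\begin{equation}\label{mode}
\tilde F=\sum_iu_{Z_i}(t_i)+\|\hat h\|^2/2.
\end{equation}
The same identity with $\mu=0$ holds for $F_n$. Evaluating each objective at the maximizer of the other therefore gives
\[
F_n-\|\mu\|(2F_n)^{1/2}\le\tilde F\le F_n+\|\mu\|(2\tilde F)^{1/2},
\]
so that $|\tilde F-F_n|\le\epsilon F_n+C$.

Shift $W$ by $\alpha^{1/2}(\hat h-\mu)$ and apply the Cameron--Martin formula. The terms linear in $W$ cancel by the first order condition, leaving
\[
\Gamma_n(\alpha,\mu)=e^{\alpha\tilde F-\alpha\|\mu\|^2/2}\,E_W\exp\Big\{-\sum_iV_i(W_i)\Big\},
\]
where $V_i(w)=\alpha\{b_i(t_i+\alpha^{-1/2}w)-b_i(t_i)-\alpha^{-1/2}wb_i'(t_i)\}$. Each $V_i$ is convex, and equals $w^2b_i''(t_i+s)/2$ for some $|s|\le\alpha^{-1/2}|w|$. By the first bound in (\ref{b}), if $\delta=\delta(\epsilon)$ is small then Lemma \ref{gauss} applies with
\[
g_i=1,\qquad J=\{i:|t_i|>\delta\},\qquad m_i=1+b_i''(t_i).
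\]
The other two bounds in (\ref{b}), together with (\ref{mode}), give $\sum_Jm_i\le C_\delta\tilde F$ and $\max_Jm_i\le\epsilon'\tilde F+C_{\epsilon'}$ for every $\epsilon'>0$. Take $\eta=\epsilon/C_\delta$ in Lemma \ref{gauss}, and then take $\epsilon'$ small. We obtain $|\mathcal E-D_n|\le3\epsilon D_n+2\epsilon\tilde F+C\log2n$. Since $\epsilon$ is arbitrary, the lemma follows. $\Box$

\section{THE TAIL INDEX}

For $0\le\alpha<\ab$ define
\[
\psi(\alpha)=1-\alpha-\int(1-\alpha\phi)^\gamma d\nu,
\]
and let
\[
\kappa=\sup\{\alpha\in(0,\ab):\psi(\alpha)<0\},\qquad\bar\phi=\int\phi\,d\nu,
\]
with $\sup\emptyset=0$. Note that $\psi(0)=0$ and $\psi'(0)=\gamma\bar\phi-1$. If $\gamma>0$ then $\psi$ is strictly convex, and if $\gamma=0$ then $\psi(\alpha)=-\alpha$. Hence $\psi<0$ on $(0,\kappa)$, while $\psi>0$ and $\psi'>0$ on $(\kappa,\ab)$.

\begin{theorem}\label{main}
Assume 1)--4). For $0<\alpha<\ab$, the moments $E_0I_n^\alpha$ are finite and
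\begin{equation}\label{moment}
\log E_0I_n^\alpha=\tfrac12\Delta_n\{\psi(\alpha)+o(1)\}.
\end{equation}
Moreover, whether or not $\ab$ is positive,
\[
\lim_{x\to\infty}\frac{\log P_0(\sup_nI_n\ge x)}{\log x}=-\kappa .
\]
\end{theorem}
\textit{Proof}. We first average $\Gamma_n$ over the responses. Write $\mathbf Z=(Z_1,Z_2,\ldots)$. For $0<\alpha<\ab$, Fubini's theorem gives
\[
E_0\{\Gamma_n(\alpha,0)|\mathbf Z\}=E_W\exp\Big\{-\sum_iV_{Z_i}(W_i)\Big\},
\]
where $V_z(w)=\alpha b_z(\alpha^{-1/2}w)-\chi_z(\alpha^{1/2}w)$. Choose $r<1$ with $\alpha/r<\ab$. Applying (\ref{central}) to $\alpha/r$ and $rt$, and then (\ref{b}), we find
\begin{equation}\label{gap}
\alpha b_z(t)-\chi_z(\alpha t)\ge\alpha\Big\{b_z(t)-\frac{b_z(rt)}r\Big\}=\alpha\int_r^1\frac{u_z(st)}{s^2}\,ds\ge c\min(t^2,1).
\end{equation}
Next, for some $\Lambda$,
\[
|V_z(w)-\{1-\alpha\phi(z)\}w^2/2|\le\Lambda|w|^3e^{\Lambda|w|}.
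\]
For $|w|\le1$ this is Taylor's theorem, because (\ref{central}) bounds the conditional moment generating functions, and hence $\chi_z'''$, on compact sets uniformly in $z$. For $|w|>1$ it follows from $0\le V_z(w)\le\alpha b_z(\alpha^{-1/2}w)$ and (\ref{b}). Also $1-\alpha\phi\ge1-\alpha/\ab>0$. So Lemma \ref{gauss} applies with $J=\emptyset$, and for every $\epsilon>0$
\begin{equation}\label{anneal}
\big|\log E_0\{\Gamma_n(\alpha,0)|\mathbf Z\}+D_n(1-\alpha\phi)/2\big|\le e_n,
\end{equation}
where $e_n=\epsilon D_n+C\log2n$.

Now take $0<\alpha_-<\alpha<\alpha_+<\ab$. By Lemma \ref{laplace}, for every $\epsilon>0$,
\[
\log\Gamma_n(\alpha_-,0)-e_n\le\alpha\log I_n-(1-\alpha)D_n/2\le\log\Gamma_n(\alpha_+,0)+e_n.
\]
Indeed, the middle term is $\alpha F_n-D_n/2$ up to the error in that lemma, and the gaps $|\alpha_\pm-\alpha|F_n$ absorb all errors proportional to $F_n$. Exponentiate, take conditional expectations using (\ref{anneal}), and average over $\mathbf Z$ using (\ref{design}). This shows that $E_0I_n^\alpha$ is finite, and that all limit points of $2\Delta_n^{-1}\log E_0I_n^\alpha$ lie between the two numbers $1-\alpha-\int(1-\alpha_\pm\phi)^\gamma d\nu$. Letting $\alpha_\pm\to\alpha$ proves (\ref{moment}).

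The passage from moments to the maximum follows a pattern familiar from ruin and queueing theory; see Glynn \& Whitt (1994). If $0<\alpha<\kappa$, then $E_0\sup_nI_n^\alpha\le\sum_nE_0I_n^\alpha<\infty$, because $\psi(\alpha)<0$ and $\log n=o(\Delta_n)$. By Markov's inequality the upper limit in the theorem is at most $-\kappa$, which is also trivially true if $\kappa=0$. It remains to show that the lower limit is at least $-\alpha$ for every $\alpha>\kappa$ other than $\ab$.

Suppose first that $\kappa<\alpha<\ab$. Put $m=\psi'(\alpha)>0$ and $U_n=2\Delta_n^{-1}\log I_n$, and let $\tilde P_n$ have density $I_n^\alpha/E_0I_n^\alpha$ with respect to $P_0^n$. For $0<\epsilon<m$ and small fixed $s>0$, (\ref{moment}) gives
\[
\tilde P_n\{\pm(U_n-m)>\epsilon\}\le\exp\big[\tfrac12\Delta_n\{\psi(\alpha\pm s)-\psi(\alpha)\mp sm-s\epsilon+o(1)\}\big]\to0.
\]
Since $E_0I_n^\alpha\to\infty$, it follows that for large $n$
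\[
P_0(|U_n-m|\le\epsilon)\ge\exp\{-\alpha(m+\epsilon)\Delta_n/2\}.
\]
Given $x$, take the first $n$ with $(m-\epsilon)\Delta_n/2\ge\log x$. The increments of $\Delta_n$ are bounded, so the lower limit is at least $-\alpha(m+\epsilon)/(m-\epsilon)$. Let $\epsilon\to0$.

Suppose next that $\alpha>\ab$. There are a continuous $\theta$ and a finite $T$ such that $l=\log(p_\theta/p^*)$ satisfies $1<N:=E_0(e^{\alpha l}1_{|Y|\le T})<\infty$. Let $dP_1/dP_0=e^{\alpha l}1_{|Y|\le T}/N$ and $m=E_1l$. The number $\alpha m-\log N$ is a Kullback--Leibler divergence, so $m>0$. For $0<\epsilon<m/2$, let $\Omega_n$ be the event that $\max_{i\le n}|Y_i|\le T$ and $|\sum_il(X_i)-nm|\le n\epsilon$. Then $P_1(\Omega_n)\to1$ and
\[
P_0(\Omega_n)\ge e^{-\alpha n(m+\epsilon)}P_1(\Omega_n).
\]
On a small uniform ball about $\theta$, the log-likelihood ratio is at least $l-\epsilon$ whenever $|y|\le T$. The ball has positive prior mass by 2), so $I_n\ge ce^{n(m-2\epsilon)}$ on $\Omega_n$. Take the first $n$ for which this exceeds $x$, and conclude as before. $\Box$

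\medskip
When $\ab>0$, the index $\kappa$ vanishes exactly when $\gamma\bar\phi\ge1$. The next theorem shows that the Bayes factor changes direction at the same point. It does not require $\ab>0$.

\begin{theorem}\label{growth}
Assume 1)--4). Then
\[
\frac{\log I_n}{\Delta_n}\to\frac{\gamma\bar\phi-1}2
\]
in probability, and almost surely if $\gamma>0$. In the same sense, $I_n\to0$ if $\gamma\bar\phi<1$, and $I_n\to\infty$ if $\gamma\bar\phi>1$.
\end{theorem}
\textit{Proof}. By (\ref{design}), Markov's inequality and the Borel--Cantelli lemma, $D_n(g)/\Delta_n\to\int g^\gamma d\nu$ almost surely for each continuous $g>0$. By Lemma \ref{laplace} it is therefore enough to show that $2F_n/\Delta_n\to\gamma\bar\phi$.

Let $S=\sum_ik_i\otimes k_i$, and let $\Sigma$ be the matrix with entries $\langle k_i,(I+S)^{-1}k_j\rangle$. It satisfies $0\le\Sigma\le I$ and $\tr\Sigma\le D_n$. If each $b_i(t)$ is replaced by $t^2/2$, the maximizer in $F_n$ becomes $h^0=(I+S)^{-1}\sum_i\xi_ik_i$. Its values are $t_i=h^0(Z_i)=(\Sigma\xi)_i$, it satisfies $h^0=\sum_i(\xi_i-t_i)k_i$, and the maximum $F_n^0$ is given by
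\[
2F_n^0=\xi^{\rm T}\Sigma\xi=\sum_it_i^2+\|h^0\|^2.
\]

The conditional mean $E_0(2F_n^0|\mathbf Z)=\sum_i\phi(Z_i)\Sigma_{ii}$ is the derivative at $s=0$ of the concave function $s\mapsto D_n(1+s\phi)$. Almost surely, these functions divided by $\Delta_n$ converge to $\int(1+s\phi)^\gamma d\nu$ at all rational $s$ near zero. The limit is differentiable, so the derivatives converge too. Thus $E_0(2F_n^0|\mathbf Z)/\Delta_n\to\gamma\bar\phi$.

Given $\mathbf Z$, the $\xi_i$ are independent and centred, with uniformly bounded moments of each order. For such variables the inequalities of Whittle (1960) give, for $r\ge1$,
\begin{align*}
E_0\{|F_n^0-E_0(F_n^0|\mathbf Z)|^{2r}\,|\,\mathbf Z\}&\le C_r(\tr\Sigma^2)^r\le C_rD_n^r,\\
E_0(|t_i|^{2r}|\mathbf Z)&\le C_r\{(\Sigma^2)_{ii}\}^r\le C_r\Sigma_{ii}^r.
\end{align*}
The first shows that $2F_n^0/\Delta_n\to\gamma\bar\phi$ in probability. If $\gamma>0$, then 4) with $g=2$ gives $\Delta_n\ge n^{\gamma/2}$ eventually, and a large $r$ makes the convergence almost sure.

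Next divide $[0,1]^d$ into about $n^{1/2}$ equal cubes. Almost surely, each contains at least $cn^{1/2}$ design points for all large $n$. By (\ref{lev}) and the H\"older continuity of $k$, $\max_i\Sigma_{ii}\le n^{-c}$ eventually. The second inequality, with $r$ large, then shows that $\max_i|t_i|\to0$ almost surely.

Finally, let $b_i^*$ be the convex conjugate of $b_i$. Evaluating the objective at $h^0$ bounds $F_n$ below, and the inequality $b_i(s)\ge t_is-b_i^*(t_i)$ bounds it above:
\[
F_n^0-\sum_i\{b_i(t_i)-t_i^2/2\}\le F_n\le\sum_ib_i^*(t_i)+\|h^0\|^2/2.
\]
By (\ref{b}), both $b_i(t)$ and $b_i^*(t)$ equal $t^2/2+O(|t|^3)$ near zero, uniformly in $i$. Since $\sum_it_i^2\le2F_n^0$, we conclude that $F_n=\{1+o(1)\}F_n^0$. $\Box$

\medskip
The last result shows that the loss from $\ab$ to $\kappa$ comes entirely from alternatives arbitrarily close to $P^*$.

\begin{theorem}\label{away}
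Assume 1)--4). Let $\epsilon>0$ and
\[
A=\Big\{\theta:\int\min\{(\theta-\theta^*)^2,1\}\,q\,dz\ge\epsilon\Big\}.
\]
For $0<\alpha<\ab$ we have $E_0L_n(A)^\alpha\le Ce^{-cn}$, and hence $P_0\{\sup_nL_n(A)\ge x\}\le Cx^{-\alpha}$.
\end{theorem}
\textit{Proof}. Fix $0<\alpha_0<\min(1,\ab)$ and $\alpha<\alpha_2<\ab$. For small $s>0$, define $w>1$ by $s\alpha_0+(1-s)w=1$, and put $\alpha_1=(1-s)\alpha/(1-s\alpha)$. Take $s$ so small that $s\alpha<1$ and $\alpha_1w^2<\alpha_2$. H\"older's inequality, first for $\Pi$ and then for $P_0^n$, gives
\[
E_0L_n(A)^\alpha\le\Big(\int_AE_0R_n^{\alpha_0}d\Pi\Big)^{s\alpha}\Big\{E_0\Big(\int R_n^wd\Pi\Big)^{\alpha_1}\Big\}^{1-s\alpha}.
\]
The first factor is at most $e^{-cn}$ by (\ref{gap}). Since $\ell_n$ is concave and $\ell_n(0)=0$, we have $w\ell_n(h)\le w^2\ell_n(h/w)$. Hence $\int R_n^wd\Pi\le\Gamma_n(w^2,\mu^*/w)$. By Lemma \ref{laplace},
\[
\alpha_1\log\Gamma_n(w^2,\mu^*/w)\le\log\Gamma_n(\alpha_2,0)+D_n+C\log2n.
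\]
By (\ref{central}), $E_0\{\Gamma_n(\alpha_2,0)|\mathbf Z\}\le1$. So (\ref{design}) bounds the second factor by $e^{C\Delta_n}=e^{o(n)}$. This proves the moment bound. Summing it over $n$ and applying Markov's inequality gives the tail bound. $\Box$

\section{DISCUSSION}

Robbins's confidence sequence of nominal error $\delta$ excludes $\theta^*$ at time $n$ exactly when $I_n\ge1/\delta$. By Theorem \ref{main} its true error is $\delta^{\kappa+o(1)}$ as $\delta\to0$. By Theorem \ref{growth} the error is one, for every $\delta$, when $\gamma\bar\phi>1$. If also $\ab>0$, Theorem \ref{away} shows that the posterior under $\Pi$ nevertheless concentrates around $\theta^*$. Theorem \ref{main} also marks a limit of the covering method: for $\kappa<\alpha<1$, the sum in (\ref{cover}) is infinite for every admissible covering of the whole model.

Both constraints in the definition of $\kappa$ can be the active one. Take the normal model with unit variance, $d=1$, and an Ornstein--Uhlenbeck prior, so that $\gamma=1/2$. For $N(0,\phi)$ errors with $1<\phi<2$,
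\[
\kappa=2-\phi<1/\phi=\ab .
\]
Suppose instead that the errors have variance one, and that the least $\tau$ with $E_0e^{t\xi}\le e^{\tau t^2/2}$ for all $t$ exceeds one. Then $\kappa=\ab=1/\tau$. For priors with $\gamma=0$ we always have $\kappa=\ab$.

For Mat\'ern priors the critical dispersion is $\bar\phi=1+2\beta/d$, for normal, binomial and Poisson likelihoods alike. A Poisson regression in two covariates with $\beta=1$, for instance, rejects the true mean function once the variance is a constant multiple of the mean greater than two. Getting the variance right on average is no protection, because $\nu$ gives more weight to sparsely sampled regions than the design does. In the normal model, $\phi=1/q$ has $\int\phi q\,dz=1$, whereas $\bar\phi=\int q^{\gamma-1}dz/\int q^\gamma dz$ can be arbitrarily large.

We have determined the exponent of the tail but not the factor $x^{o(1)}$. In the boundary case $\gamma\bar\phi=1$ we obtain $\kappa=0$, but do not decide whether $I_n$ is bounded. The proofs use the Gaussian form of the prior and the assumption that $\theta^*$ lies in its reproducing kernel Hilbert space, and we make no claim that the formula for $\kappa$ holds without them.

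\section*{REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Boucheron, S., Lugosi, G. \& Massart, P. (2013). \textit{Concentration Inequalities}. Oxford University Press.

Dass, S. C. \& Lee, J. (2004). A note on the consistency of Bayes factors for testing point null versus non-parametric alternatives. \textit{J. Statist. Plann. Inference} \textbf{119}.

De Blasi, P. \& Walker, S. G. (2013). Bayesian asymptotics with misspecified models. \textit{Statist. Sinica} \textbf{23}.

de Heide, R., Kirichenko, A., Gr\"unwald, P. \& Mehta, N. (2020). Safe-Bayesian generalized linear regression. \textit{Proc. AISTATS}.

Ghosal, S., Lember, J. \& van der Vaart, A. W. (2008). Nonparametric Bayesian model selection and averaging. \textit{Electron. J. Statist.} \textbf{2}.

Glynn, P. W. \& Whitt, W. (1994). Logarithmic asymptotics for steady-state tail probabilities in a single-server queue. \textit{J. Appl. Prob.} \textbf{31A}.

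Gr\"unwald, P. \& Mehta, N. (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. \textit{J. Mach. Learn. Res.} \textbf{21}.

Gr\"unwald, P. \& van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \textit{Bayesian Anal.} \textbf{12}.

Kleijn, B. J. K. \& van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. \textit{Ann. Statist.} \textbf{34}.

Lian, H. (2007). On rates of convergence for posterior distributions under misspecification. arXiv:math/0702126.

Opper, M. \& Vivarelli, F. (1999). General bounds on Bayes errors for regression with Gaussian processes. \textit{Adv. Neural Inf. Process. Syst.} \textbf{11}.

Ramamoorthi, R. V., Sriram, K. \& Martin, R. (2015). On posterior concentration in misspecified models. \textit{Bayesian Anal.} \textbf{10}.

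Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \textit{Ann. Math. Statist.} \textbf{41}.

Royall, R. \& Tsou, T.-S. (2003). Interpreting statistical evidence by using imperfect models: robust adjusted likelihood functions. \textit{J. R. Statist. Soc.} B \textbf{65}.

Seeger, M. W., Kakade, S. M. \& Foster, D. P. (2008). Information consistency of nonparametric Gaussian process methods. \textit{IEEE Trans. Inform. Theory} \textbf{54}.

Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. \textit{Electron. J. Statist.} \textbf{3}.

Walker, S. G. (2004). New approaches to Bayesian consistency. \textit{Ann. Statist.} \textbf{32}.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \textit{Theory Probab. Appl.} \textbf{5}.

Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. \textit{Trans. Amer. Math. Soc.} \textbf{109}.
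\par}

\end{document}
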